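# An exact condition number threshold for optimal shrinkage in the frequency domain of multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the spectral matrix of a stationary Gaussian time series whose dimension $p$ and length $T$ satisfy $p/T\to c\in(0,\infty)$. The spectrum, its inverse and its second derivative are assumed to be bounded by a constant $L$. Our benchmark is an oracle that knows the whole spectrum up to one rotation and may use any equivariant function of the data. Suppose that the condition number at frequency $\omega$ is at most $\kappa(\omega)$, where $\kappa>1$ is continuous and even. For large enough $L$, the Hilbert–Schmidt risk of the oracle is asymptotically attainable, uniformly over this class, if and only if
$$\frac1{2\pi}\int_0^{2\pi}(\kappa(\omega)-1)^2\,d\omega\le c .$$
Up to and including the threshold, an explicit polynomial time estimator attains it, and is asymptotically minimax over every rotation invariant subclass. These positive results also hold for the inverse spectrum. For every $c$, they extend to badly conditioned spectra that are sufficiently close to a separable spectrum whose eigenvalue density is bounded below on an interval. An example shows that smoothing the periodogram and then shrinking its eigenvalues can miss the optimum for every smoothing span.

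*Key words:* multivariate time series, shrinkage, spectral analysis, condition number, equivariance, phase transition

## 1. Introduction

The spectral matrix of a multivariate time series is usually estimated by averaging the periodogram over neighbouring frequencies. When the dimension is comparable to the smoothing span, the eigenvalues of this average are far too dispersed. Böhm and von Sachs [BvS07] corrected this by shrinking towards the identity. They identified the best linear combination of the two matrices, called it the oracle, and showed that a data driven estimator is asymptotically as good.

Their oracle is optimal in a family with two parameters. One would like to know how well the spectrum can be estimated by *any* method that has no preferred coordinate system.

For iid data the corresponding question is well understood. A rotation equivariant function of the sample covariance matrix keeps its eigenvectors, so only the eigenvalues have to be chosen [Ste75]. The optimal choice can be learned from the data [LP11], [LW12].

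For a time series this reduction fails. Fourier transforms at different frequencies have different covariance matrices, which need not commute, and in general no single smoothed periodogram is sufficient. The spectrum also retains of the order of $p^2$ unknown parameters after the rotation has been factored out, instead of $p$. It is therefore unclear whether an asymptotically best equivariant estimator exists.

We determine exactly which bounds on the condition number guarantee that it does, for Gaussian series with smooth, bounded and boundedly invertible spectra and $p/T\to c$. For a bound $\kappa$ that is constant in frequency, the answer is
$$\kappa\le1+\sqrt c .$$
This is the value beyond which a single spiked eigenvalue separates from the sampling noise [BBP05]. Here it governs a problem with no assumption on rank, on commutativity, or on the eigenvectors.

Section 2 defines the oracle and the estimator and states the threshold. Section 3 treats badly conditioned spectra and the limits of smoothing followed by shrinkage. Section 4 relates the results to earlier work. Appendix A contains the proofs, and Appendix B the facts about Fourier transforms on which they rest.

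## 2. Theoretical results

### 2.1. Spectral analysis of multivariate stationary time series

We observe $X=(X_1,\dots,X_T)$ from a centered, real, stationary Gaussian series in $\mathbb R^p$. Its autocovariances and spectrum are
$$C_h=\mathrm E\,X_{t+h}X_t^\top,\qquad f(\omega)=\sum_{h\in\mathbb Z}C_he^{-ih\omega},\qquad\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z .$$
We omit the usual factor $1/2\pi$ here, and **all integrals over frequency are taken with respect to $d\omega/2\pi$**.

The periodogram is $I_T(\omega)=d(\omega)d(\omega)^*$, where $d(\omega)=T^{-1/2}\sum_tX_te^{-it\omega}$. The smoothed periodogram with window $b$ is $T^{-1}\sum_kb(\omega_k)I_T(\omega_k)$, where $\omega_k=2\pi k/T$. The averaged periodogram with span $m_T$ is the mean of $I_T$ over the $m_T$ Fourier frequencies closest to the frequency of interest.

### 2.2. Basic concepts and definitions

As in [BvS07], we put
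$$\tau(A)=p^{-1}\operatorname{tr}A,\qquad\langle A,B\rangle=\tau(AB^*),\qquad\|A\|^2=\langle A,A\rangle .$$
The operator norm is $\|\cdot\|_{\rm op}$ and the unnormalized Frobenius norm is $\|\cdot\|_F$.

Fix a continuous function $g:(0,\infty)\to\mathbb R$. The target is $g(f(\omega))$, and the main cases are $g(x)=x$ and $g(x)=1/x$. An estimator $\delta$ with values in $\mathbb C^{p\times p}$ has risk
$$\mathcal R_g(\delta;f,\omega)=\mathrm E_f\|\delta(X)-g(f(\omega))\|^2 .$$
We drop the index when $g(x)=x$. The estimator is *equivariant* if $\delta(OX)=O\delta(X)O^\top$ for all orthogonal $O$.

We write $\operatorname{clip}$ for the projection onto the convex set of Hermitian matrices with eigenvalues in $g([1/L,L])$. Under Assumption 2 below it never increases the loss, and it preserves equivariance.

### 2.3. Kolmogorov asymptotic framework

The following assumptions are in force throughout.

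**Assumption 1.** *$p=p_T$ and $p/T\to c\in(0,\infty)$.*

**Assumption 2.** *The spectrum belongs to the class $\mathcal C_T(L)$ of twice continuously differentiable spectra with*
$$L^{-1}\mathrm{Id}\le f(\omega)\le L\,\mathrm{Id},\qquad\|f''(\omega)\|_{\rm op}\le L\qquad\text{for all }\omega .$$

We compare $p$ with $T$ because the span is at the statistician's disposal. If $p/T\to0$, a span with $p\ll m_T\ll T$ already gives consistency.

For a continuous even function $\kappa:\mathbb T\to(1,\infty)$, let $\mathcal C_T(L,\kappa)$ consist of those $f\in\mathcal C_T(L)$ whose condition number at each $\omega$ is at most $\kappa(\omega)$.

### 2.4. The oracle

The oracle risk is
$$\mathcal R_g^*(f,\omega)=\inf\{\mathcal R_g(\delta;f,\omega):\ \delta\text{ measurable and equivariant}\}.$$
The minimizer may depend on $f$. Equivariance only prevents it from using the orientation of $f$. Both the oracle and the data driven estimator of [BvS07] are among the competitors, for every span.

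For a bounded estimator $\delta$, the Haar average $\bar\delta(X)=\int O^\top\delta(OX)O\,dO$ is equivariant. Jensen's inequality gives
$$\mathcal R_g^*(f,\omega)\le\mathcal R_g(\bar\delta;f,\omega)\le\int\mathcal R_g(\delta;OfO^\top,\omega)\,dO. \tag{1}$$
Thus $\mathcal R_g^*$ is also the Bayes risk of a statistician who is told $f$ up to a uniformly random rotation.

### 2.5. Data driven shrinkage estimation

We regress a noisy estimate of the target, computed from a few held out observations, on products of sample autocovariances. Let $K=\lfloor\sqrt{\log T}\rfloor$, $q=\lceil T/\log T\rceil$ and $T_1=T-2Kq$.

1. Compute $\hat C_h=T^{-1}\sum_{t\le T_1-h}X_{t+h}X_t^\top$ and $\hat C_{-h}=\hat C_h^\top$ for $0\le h\le K$. Let $\Pi_T$ be the orthogonal projection onto the complex span of $\mathrm{Id}$ and all products of at most $K$ of these matrices.
2. Cut the last $2Kq$ observations into blocks of length $q$ and keep the even numbered blocks. From the $i$th retained block compute the unbiased sample autocovariances $\tilde C_h^{(i)}$, and put $\tilde f_i(\omega)=\sum_{|h|\le K}\tilde C_h^{(i)}e^{-ih\omega}$.
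3. Let $g_K(x)=\sum_{j=0}^Kg_{K,j}x^j$ be the Bernstein polynomial of $g$ on $[1/(2L),2L]$. Define
$$\hat g_T(\omega)=\operatorname{clip}\,\Pi_T\Big(\sum_{j=0}^Kg_{K,j}\,\tilde f_1(\omega)\cdots\tilde f_j(\omega)\Big). \tag{2}$$

For the spectrum itself, (2) is just $\operatorname{clip}\Pi_T\tilde f_1(\omega)$. There are at most $(2K+2)^K=T^{o(1)}$ regressors, so the computation takes polynomial time. The estimator is equivariant and does not use $\kappa$.

**Theorem 1.** *If $\int(\kappa-1)^2\le c$, then for every $L\ge1$ and every continuous $g$,*
$$\sup_{f\in\mathcal C_T(L,\kappa)}\ \sup_\omega\ \big[\mathcal R_g(\hat g_T(\omega);f,\omega)-\mathcal R_g^*(f,\omega)\big]\longrightarrow0 .$$

By (1), the maximal risk of any estimator over a rotation invariant class is at least the supremum of $\mathcal R^*_g$ over that class. The same holds for averages under an invariant prior. We therefore obtain optimality among all estimators.

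**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal G_T\subset\mathcal C_T(L,\kappa)$ be nonempty and invariant under $f\mapsto OfO^\top$. Then, uniformly in $\omega$,*
$$\sup_{f\in\mathcal G_T}\mathcal R_g(\hat g_T(\omega);f,\omega)-\inf_\delta\sup_{f\in\mathcal G_T}\mathcal R_g(\delta;f,\omega)\longrightarrow0,$$
*where the infimum is over all estimators. Likewise, $\hat g_T$ attains the Bayes risk up to $o(1)$ under every rotation invariant prior on $\mathcal C_T(L,\kappa)$.*

The condition of Theorem 1 cannot be weakened for any profile $\kappa$, even with unlimited computation.

**Theorem 2.** *If $\int(\kappa-1)^2>c$, there is an $L_0$ such that for all $L\ge L_0$,*
$$\liminf_{T\to\infty}\ \inf_\delta\ \sup_{f\in\mathcal C_T(L,\kappa)}\int\big[\mathcal R(\delta(\omega);f,\omega)-\mathcal R^*(f,\omega)\big]>0,$$
*where the infimum is over all estimators of the function $f$.*

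## 3. Two examples

### 3.1. Influence of the condition number

Theorem 2 concerns the worst case over a class. Smaller classes can be badly conditioned and still admit an optimal estimator. The simulations in [BvS07] use separable spectra $\mu(\omega)\Sigma$ with equidistant eigenvalues. The next theorem covers a neighbourhood of the high-dimensional version of this design, for every $c$. The perturbation need not commute with $\Sigma$.

**Theorem 3.** *Let $\Sigma_T$ be real symmetric matrices with eigenvalues in $[1,\Lambda]$, where $\Lambda>1$. Suppose that their empirical eigenvalue distributions converge to a law $\nu$ with density at least $\nu_0>0$ on $[1,\Lambda]$. Let $\mu:\mathbb T\to(0,\infty)$ be continuous, and suppose that*
$$\Lambda\Big(\int(\kappa-1)^2\Big)^{1/2}<\min(c\nu_0/4,\ \Lambda-1).$$
*Then the conclusion of Theorem 1 holds with $\mathcal C_T(L,\kappa)$ replaced by the class of all $f\in\mathcal C_T(L)$ such that*
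$$\mu(\omega)\Sigma_T\le f(\omega)\le\kappa(\omega)\mu(\omega)\Sigma_T\qquad\text{for all }\omega .$$

### 3.2. Influence of the smoothing span

One might hope to reach the oracle by choosing the window well and then shrinking the eigenvalues nonlinearly. This already fails for independent moving averages.

Let $A_1,A_2$ be diagonal matrices with entries $\pm1$, in which the four sign patterns have limiting frequency $1/4$ each. For $0<\eta<1/2$ put
$$f(\omega)=\mathrm{Id}+\eta(A_1\cos\omega+A_2\cos4\omega). \tag{3}$$

**Theorem 4.** *Let $f$ be given by (3) and fix $\omega_0$. Let $S_T$ be either the averaged periodogram with any sequence of spans, or the smoothed periodogram with a fixed, bounded, piecewise continuous real window that is not almost everywhere zero. If $\delta_T$ is equivariant and acts as a scalar on each eigenspace of $S_T$, then*
$$\liminf_{T\to\infty}\big[\mathcal R(\delta_T;f,\omega_0)-\mathcal R^*(f,\omega_0)\big]>0 .$$

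If $(1+2\eta)/(1-2\eta)\le1+\sqrt c$, Theorem 1 applies to (3). The estimator (2) then improves on each of these procedures by an amount that does not vanish.

## 4. Discussion

The linear shrinkage of [LW04] was brought to the frequency domain in [BvS07] and developed in [BvS08], [FvS14] and [WSL14]. Limiting eigenvalue distributions of averaged periodograms are obtained in [Dei24], and consistency under sparsity in [SLKB18]. The closest recent results on nonlinear shrinkage are [BVR26], for a lagged covariance matrix, and [XJ26], for variance components. Both optimize the eigenvalues of one matrix chosen in advance. Theorem 1 compares with every equivariant function of the series, and Theorem 4 shows that the distinction matters.

Several ingredients are borrowed.

- The Haar Bayes benchmark is classical. A recent treatment for iid data is [YXWB26].
- Polynomial shrinkage of a single matrix appears in [Sem24] and [BDP26], and sample splitting for shrinkage in [Lam16].
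- Our limit space is a variant of the Fock spaces of operator-valued free probability [Shl99].
- The identities in Lemma 4 are Schwinger–Dyson equations for the rotation group, related to the liberation derivation of [Voi99]. Such equations are solved for small interactions in [CGM09].
- The weighting in the proof of Theorem 2 is in the spirit of optimally weighted principal components [HYFB18].

The new step is in Lemmas 1 and 2. On the residuals of the polynomial regression, the adjoint of multiplication by the periodogram, with coinciding frequencies removed, is a Schur complement of $f(\omega)$. It therefore lies between the extreme eigenvalues of $f(\omega)$. This replaces a perturbation series by a single contraction estimate, whose constant is sharp by Theorem 2.

The results are asymptotic and use Gaussianity. We obtain no rate of convergence and make no claim about small samples. The choices of $K$ and $q$ are made for the proof.

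## Appendix A. Proofs

Sections A.1 to A.4 prove Theorems 1 and 3. Sections A.5 and A.6 prove Theorems 2 and 4, and have their own local notation.

### A.1. Reduction to a periodic series

It suffices to take arbitrary sequences $f_T$ in the class, $\omega_T\to\omega_0$, and clipped equivariant estimators $\delta_T$. We must show, along a subsequence, that the risk of $\hat g_T(\omega_T)$ exceeds that of $\delta_T$ by at most $o(1)$.

Assumption 2 gives $\|C_h\|_{\rm op}\le L/h^2$ for $h\ne0$. Deleting the lags $|h|>q$ changes $f_T$ by $O(1/q)$ in operator norm. It changes the covariance matrix of $X$ by $O(Tp/q^3)=o(1)$ in squared Frobenius norm. Both covariance matrices have eigenvalues in $[1/(2L),2L]$, so the Kullback–Leibler and total variation distances tend to zero. All losses are bounded. We may thus assume that $C_h=0$ for $|h|>q$, the bounds on $f_T$ now holding up to $o(1)$.

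Put $n=T+q$. Then $X$ has the law of the first $T$ values of a stationary Gaussian series on $\mathbb Z/n\mathbb Z$ with the same autocovariances. From now on $\omega_k=2\pi k/n$ and $f_k=f_T(\omega_k)$. The Fourier transforms $d_k$ of the periodic series satisfy
$$d_{-k}=\bar d_k,\qquad\mathrm E\,d_kd_l^*=\mathbf 1_{k=l}f_k .$$
Write $I_k=d_kd_k^*$ and $S(b)=n^{-1}\sum_kb(\omega_k)I_k$.

Let $Y_T$ be a fixed noncommutative polynomial in finitely many of the matrices $S(e^{ih\cdot})$, and let $a_T=g(f_T(\omega_0))$. We claim that
$$\mathrm E\|\hat g_T(\omega_T)-a_T\|^2\le\mathrm E\|Y_T-a_T\|^2+o(1). \tag{A.1}$$

Let $Z$ be the sum inside (2). The retained blocks are independent of each other and of $\Pi_T$. Hence $\mathrm EZ=g_K(\sum_{|h|\le K}C_he^{-ih\omega_T})=a_T+o(1)$ in operator norm.

For a fixed matrix $w$, the variance formula for Gaussian quadratic forms gives $\operatorname{Var}\langle\tilde f_i,w\rangle\le CK^2\|w\|^2/(pq)$. Also $\mathrm E\|\tilde f_i\|_{\rm op}^2\le(CKp/q)^2$ and $|g_{K,j}|\le C^K$. Since $(CK\log T)^{K}=T^{o(1)}$, the Efron–Stein inequality yields
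$$\operatorname{Var}\langle Z,w\rangle\le T^{o(1)}\|w\|^2/(pq).$$
Summing over an orthonormal basis of the range of $\Pi_T$, we get $\mathrm E\|\Pi_TZ-\Pi_Ta_T\|^2\to0$.

For large $T$ this range contains the polynomial defining $Y_T$, evaluated at the $\hat C_h$. Now $\hat C_h-(n/T)S(e^{ih\cdot})$ has rank $o(p)$, and the operator norms of all these matrices have bounded moments. So the two evaluations differ by $o(1)$ in mean square. This proves (A.1).

### A.2. The limit space

Let $\mathcal A$ be the unital $C^*$-algebra of bounded matrix sequences generated by the sequences $(C_{h,T})_T$. For Theorem 3, add $(\Sigma_T)_T$ as a generator. The algebra is separable, so along a subsequence $\tau(a)=\lim\tau(a_T)$ exists for all $a\in\mathcal A$. The functions $f(\omega)=(f_T(\omega))_T$ and $\Theta(\omega)=f(\omega)^{-1}$ are continuous with values in $\mathcal A$.

Let $H=L^2(\mathcal A,\tau)$. Let $\lambda_-(\omega)$ and $\lambda_+(\omega)$ be the extreme points of the support of the spectral distribution of $f(\omega)$ under $\tau$.

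**Words.** A *word* of degree $m$ is a formal expression
$$x=\int_{\mathbb T^m}a_0\,\xi_{\omega_1}a_1\cdots\xi_{\omega_m}a_m$$
with continuous $a_j:\mathbb T^m\to\mathcal A$. The symbol $\xi_\omega$ stands for the centered periodogram. More precisely, $x$ represents the random matrix
$$\mathcal W_T(x)=n^{-m}\sum_{k_1,\dots,k_m}:\!a_0I_{k_1}a_1\cdots I_{k_m}a_m\!:$$
where the $a_j$ are evaluated at index $T$ and at the corresponding Fourier frequencies. The colons denote the entrywise Wick product, that is, projection onto the Gaussian chaos of order $2m$.

Declare words of different degrees orthogonal. For equal degrees put
$$\langle x,x'\rangle=c^m\int_{\mathbb T^m}\prod_{j=0}^m\tau\big(F_j\,a_j\,F_{j+1}\,a_j'^*\big), \tag{A.2}$$
where $F_0=F_{m+1}=1$ and $F_j=f(\omega_j)$ otherwise. This is the inner product of $L^2(\mathbb T^m;H^{\otimes(m+1)})$, times $c^m$, after replacing $a_j$ by $F_j^{1/2}a_jF_{j+1}^{1/2}$. Let $\mathfrak F$ be the Hilbert space generated by the words. Its part of degree zero is $H$.

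Right multiplication by $\mathcal A$ acts on the last coefficient of a word. It is bounded on $\mathfrak F$, respects adjoints and positivity, and vanishes for elements with $\tau(aa^*)=0$. In particular, right multiplication by $f(\omega)$ lies between $\lambda_-(\omega)$ and $\lambda_+(\omega)$.

**Adding and removing a letter.** By (A.2),
$$\Big\langle\int x_\omega\xi_\omega u_\omega,\int y_\omega\xi_\omega v_\omega\Big\rangle=c\int\langle x_\omega f(\omega),y_\omega\rangle\,\tau(f(\omega)u_\omega v_\omega^*). \tag{A.3}$$
Thus appending a letter identifies $L^2(\mathbb T;\mathfrak F\otimes H)$ with $\mathfrak F\ominus H$, with equivalent norms. Define the bounded map $D:\mathfrak F\to L^2(\mathbb T;\mathfrak F)$ to be zero on $H$ and to satisfy
$$D_\omega\Big(\int x_{\omega'}\xi_{\omega'}u_{\omega'}\Big)=c\,\tau(f(\omega)u_\omega)\,x_\omega .$$
We abbreviate
$$\zeta_\omega=f(\omega)+\xi_\omega,\qquad s_\omega=\Theta(\omega)\xi_\omega\Theta(\omega).$$
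Then (A.3) gives
$$\Big\langle x,\int y_\omega\zeta_\omega\Big\rangle=\int\big\langle(x+D_\omega x)f(\omega),y_\omega\big\rangle. \tag{A.4}$$

**Polynomial estimators.** Let $N_m$ be the closed span of the monomials
$$\int b_1(\omega_1)\cdots b_j(\omega_j)\,\zeta_{\omega_1}\cdots\zeta_{\omega_j},\qquad0\le j\le m,$$
where the $b_i$ are trigonometric polynomials. Put $N_{-1}=0$, and let $N$ be the closure of $\bigcup_mN_m$.

For a monomial $y$ and $a\in\mathcal A$,
$$D_\omega\Big(\Big(\int b\,y\,\zeta\Big)a\Big)=D_\omega\Big(y\Big(\int bf\Big)a\Big)+c\,b(\omega)\tau(f(\omega)a)\,y .$$
Induction on the degree gives
$$D(N_m\mathcal A)\subset L^2(\mathbb T;N_{m-1}). \tag{A.5}$$

By Lemma 3 in Appendix B, right multiplication by $S(b)$ is represented by the bounded operator
$$M_bx=\int b(\omega)(x+D_\omega x)\zeta_\omega .$$
For $x\in N_m$, (A.5) shows that $M_bx-\int b\,x\,\zeta\in N_m$. By induction, the vectors $M_{b_j}\cdots M_{b_1}1$ with $j\le m$ span a dense subspace of $N_m$. Hence a dense set of $y\in N$ has the following property: there is a polynomial $Y_T$ as in (A.1) with $\mathrm E\|Y_T-\mathcal W_T(y)\|^2\to0$.

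**Relations.** A *relation* is an element of the form
$$\int\mathsf L\Big[\tau(u)v-u\tau(v)+\frac1c\int u\big(f(\omega)s_\omega-s_\omega f(\omega)\big)v\Big]\mathsf R. \tag{A.6}$$
Here $\mathsf L=a_0s_{\omega_1}\cdots a_{j-1}s_{\omega_j}$ and $\mathsf R=s_{\omega_{j+1}}a_{j+1}\cdots s_{\omega_m}a_m$, either of which may be empty. The coefficients $a_i,u,v$ are continuous functions of $(\omega_1,\dots,\omega_m)$. The outer integral is over these variables and the inner one is over $\omega$.

Let $\mathcal Z$ be the closed span of the relations. By Lemma 4, relations are asymptotically orthogonal to all equivariant estimators that we need to consider.

### A.3. The contraction

Let
$$V=\overline{\operatorname{span}}(N\mathcal A)\ominus N .$$
This space contains the residual $a-\Pi_Na$ of every target $a\in\mathcal A$. Our aim is to prove that $V\subset\mathcal Z$.

Let $B(\omega)$ be the inverse of the operator $x\mapsto\Pi_V(x\Theta(\omega))$ on $V$. It is self-adjoint, and
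$$\lambda_-(\omega)\le B(\omega)\le\lambda_+(\omega).$$

**Lemma 1.** *For $x\in V$ we have $(x+D_\omega x)f(\omega)=B(\omega)x$ for almost every $\omega$.*

*Proof.* Call the left side $z_\omega$. By (A.5), $D_\omega x\in N$, so $z_\omega\in\overline{\operatorname{span}}(N\mathcal A)$.

For $y\in L^2(\mathbb T;N)$ the vector $\int y_\omega\zeta_\omega$ lies in $N$ and is orthogonal to $x$. By (A.4), $z_\omega\perp N$ almost everywhere. Thus $z_\omega\in V$.

Finally, $\Pi_V(z_\omega\Theta(\omega))=\Pi_V(x+D_\omega x)=x$. □

Let $P$ be the projection onto $\mathcal Z^\perp$, and let $\gamma\le1$ be the norm of its restriction to $V$. Below, $1\otimes f(\omega)$ acts on $V\otimes H$ by left multiplication in the second factor.

**Lemma 2.** *For every $\psi\in V\otimes H$,*
$$\|P(\mathrm{id}\otimes\tau)\psi\|^2\le\frac{\gamma^2}c\int\frac{\|(B(\omega)\otimes1-1\otimes f(\omega))\psi\|^2}{\lambda_-(\omega)^2}.$$

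*Proof.* We first show that for $x\in\mathfrak F$ and $v\in\mathcal A$,
$$\tau(v)x-\langle x,1\rangle v-\frac1c\int\Big[(x+D_\omega x)f(\omega)\,s_\omega v-x\,s_\omega f(\omega)v\Big]\in\mathcal Z. \tag{A.7}$$
If $x=u$ has degree zero, this is the negative of (A.6) with $\mathsf L$ and $\mathsf R$ empty. A word of positive degree can be written as $x=\int\mathsf L\,u$. The definitions of $D$ and $s_\omega$ give
$$\frac1c\int(D_\omega x)f(\omega)s_\omega v=\int\mathsf L\,\tau(u)v .$$
So (A.7) is the negative of (A.6) with $\mathsf R$ empty. Linearity and continuity give (A.7) for all $x$.

Define $J:L^2(\mathbb T;\mathfrak F\otimes H)\to\mathfrak F$ by $J(x\otimes v)=\int x_\omega s_\omega v_\omega$. By (A.3), $\|J\Psi\|^2$ equals $c$ times the squared norm of $\Psi$ after both tensor factors are multiplied by $\Theta(\omega)^{1/2}$. Hence
$$\|J\Psi\|^2\le c\int\lambda_-(\omega)^{-2}\|\Psi_\omega\|^2. \tag{A.8}$$
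Appending $\int b(\omega)s_\omega v$ to a relation gives another relation. Therefore $J$ maps $L^2(\mathbb T;\mathcal Z\otimes H)$ into $\mathcal Z$, and $PJ=PJ(P\otimes1)$.

Put $\Psi_\omega=(B(\omega)\otimes1-1\otimes f(\omega))\psi$. Since $V\perp1$, Lemma 1 and (A.7) give
$$P(\mathrm{id}\otimes\tau)\psi=c^{-1}PJ\Psi=c^{-1}PJ(P\otimes1)\Psi,$$
first for $\psi=x\otimes v$ and then for all $\psi$. As $\Psi_\omega\in V\otimes H$, we have $\|(P\otimes1)\Psi_\omega\|\le\gamma\|\Psi_\omega\|$. Now apply (A.8). □

### A.4. Proof of Theorems 1 and 3

**Under the conditions of Theorem 1, $\gamma=0$.** Take $\psi=x\otimes1$ with $x$ a unit vector in $V$. The spectral theorem for $B(\omega)$ and convexity give
$$\|(B(\omega)\otimes1-1\otimes f(\omega))\psi\|^2\le e(\omega):=\max_{b\in\{\lambda_-(\omega),\lambda_+(\omega)\}}\tau\big((b-f(\omega))^2\big).$$
If $\lambda_-=\lambda_+$, then $e=0$. Otherwise $e<(\lambda_+-\lambda_-)^2$, because both endpoints belong to the support of the spectral distribution. Since $\lambda_+/\lambda_-\le\kappa$ and $\kappa>1$, in either case $e/\lambda_-^2<(\kappa-1)^2$. Therefore
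$$\rho:=\frac1c\int\frac e{\lambda_-^2}<\frac1c\int(\kappa-1)^2\le1 .$$
Taking the supremum over $x$ in Lemma 2 gives $\gamma^2\le\rho\gamma^2$. Hence $\gamma=0$.

**Under the conditions of Theorem 3, $\gamma=0$.** Choose $t$ strictly between the two sides of the assumed inequality. Let $B_0$ be defined like $B(\omega)$, with $\Sigma$ in place of $f(\omega)$. Inversion reverses the operator order and compression preserves it. So $1\le B_0\le\Lambda$ and $\mu B_0\le B\le\kappa\mu B_0$.

For $b\in[1,\Lambda]$ we have $\nu([b-t,b+t])\ge\nu_0t$. Given a unit vector $x\in V$, put
$$k(b,\lambda)=\frac{\mathbf 1\{|b-\lambda|\le t\}}{\nu([b-t,b+t])},\qquad\psi=k(B_0\otimes1,1\otimes\Sigma)(x\otimes1).$$
Then
$$(\mathrm{id}\otimes\tau)\psi=x,\qquad\|\psi\|^2\le\frac1{\nu_0t},\qquad\|(B_0\otimes1-1\otimes\Sigma)\psi\|\le t\|\psi\| .$$
Both $B-\mu B_0$ and $f-\mu\Sigma$ lie between $0$ and $(\kappa-1)\mu\Lambda$. Also $\lambda_-\ge\mu$. Lemma 2 gives
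$$\gamma^2\le\frac{\gamma^2}{c\nu_0t}\int\big(t+(\kappa-1)\Lambda\big)^2\le\frac{4t}{c\nu_0}\gamma^2 .$$
Since $4t<c\nu_0$, again $\gamma=0$.

**Conclusion.** In both cases $V\subset\mathcal Z$. Put $a=g(f(\omega_0))\in\mathcal A$ and fix $\varepsilon>0$. Choose $y\in N$, represented by a polynomial $Y_T$, with $\|y-\Pi_Na\|<\varepsilon$. Since $a-\Pi_Na\in\mathcal Z$, there is a finite combination $z$ of relations with $\|a-y-z\|<\varepsilon$.

The statistic $\Delta_T=\delta_T-Y_T$ is an equivariant function of the periodic series. It has polynomial growth and bounded mean square. Lemmas 3 and 4 give
$$|\mathrm E\langle a_T-Y_T,\Delta_T\rangle|\le\varepsilon(\mathrm E\|\Delta_T\|^2)^{1/2}+o(1).$$
Expanding the square, we obtain
$$\mathrm E\|a_T-\delta_T\|^2\ge\mathrm E\|a_T-Y_T\|^2-\varepsilon^2-o(1).$$
Combine this with (A.1) and let $\varepsilon\to0$. As $g(f_T(\omega_T))-a_T\to0$ in operator norm, both theorems follow. □

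### A.5. Proof of Theorem 2

We make a small subspace detectable and place many weak autocovariances inside it. They are too weak to be estimated entry by entry. The oracle knows them and only has to align them with the data.

We use the Hanson–Wright inequality [RV13]. For a centered Gaussian vector $x$ whose covariance has bounded operator norm,
$$\mathrm P\big(|x^\top Ax-\mathrm Ex^\top Ax|>u\big)\le2\exp\big(-C^{-1}\min(u^2/\|A\|_F^2,\ u/\|A\|_{\rm op})\big).$$

**The spectra.** Choose an even trigonometric polynomial $\theta$, of degree $q_0$, with $0<\theta<\kappa-1$ and $\int\theta^2>c$. Choose $\beta\in(0,1/2)$ with $c_1:=c/(1-2\beta)<\int\theta^2$. Put $L_0=2+\|\theta\|_\infty+\|\theta''\|_\infty$.

Three more constants will be fixed in this order: $a$ small, an integer $\ell$ large, and $\varepsilon$ small. Constants denoted by $C$ do not depend on them. Put
$$r=\lfloor\varepsilon p\rfloor,\qquad\sigma^2=a\varepsilon,\qquad\mathcal H=\{q_0+1,\dots,q_0+\ell\}.$$
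Let $G=(G_h)_{h\in\mathcal H}$ consist of $r\times r$ matrices with entries $\pm r^{-1/2}$. Call $G$ *good* if all $\|G_h\|_{\rm op}\le3$. The norm of such a matrix with random signs tends to $2$, so a fraction $1-o(1)$ of all $G$ is good. Define
$$f_G(\omega)=\Big[(1+\theta(\omega))\mathrm{Id}_r+\sigma\sum_{h\in\mathcal H}\big(G_he^{-ih\omega}+G_h^\top e^{ih\omega}\big)\Big]\oplus\mathrm{Id}_{p-r}.$$
For small $\varepsilon$ and good $G$ we have $f_G\in\mathcal C_T(L_0,\kappa)$. Note that $\sum_{h\in\mathcal H}\|C_h\|_F^2=\sigma^2\ell r$. All estimates below are uniform over good $G$.

**Step 1: estimation without knowing $G$.** Suppose that two good $G$ differ in one sign. The covariance matrices of $X$ differ by at most $8T\sigma^2/r\le Ca$ in squared Frobenius norm. The total variation distance is therefore at most $C\sqrt a$.

For any estimator of the entry concerned, the average of the two mean squared errors is then at least $(\sigma^2/r)(1-C\sqrt a)$. For each entry, a fraction $1-o(1)$ of the pairs consists of two good $G$. Summing over the $\ell r^2$ entries, we find that any estimators $\delta_h$ satisfy
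$$\operatorname*{average}_{G\text{ good}}\ \sum_{h\in\mathcal H}\mathrm E_{f_G}\|\delta_h-C_h\|_F^2\ge(1-C\sqrt a-o(1))\,\sigma^2\ell r. \tag{A.9}$$

**Step 2: finding the subspace.** In this step $X$ denotes the first $n=\lfloor(1-2\beta)T\rfloor$ observations. Put
$$t=c_1\Big/\!\int\theta^2<1,\qquad w=\frac{t\theta}{1+t\theta}.$$
Let $W$ be the real symmetric circulant matrix with eigenvalues $w_k=w(2\pi k/n)$, and let $S=XWX^\top/n$.

Split $X$ into its first $r$ rows $X^{(1)}$ and the remaining rows $X^{(2)}$. The matrix $X^{(2)}$ has iid standard normal entries and is independent of $X^{(1)}$. Complete it with independent rows to a $p\times n$ standard normal matrix $Z$, and put $\tilde S=ZWZ^\top/n$.

For $0<y<1/\max w$ define the convex function
$$z(y)=\frac{c_1}y+\int\frac w{1-yw}.$$
We use the following consequence of [SC95] and [BS98]. If $z'(y)<0$, then $\|\tilde S\|_{\rm op}$ converges in probability to a limit smaller than $z(y)$, and $n^{-1}\operatorname{tr}(z(y)-\tilde S)^{-1}\to y$ in probability.

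Since $w/(1-w)=t\theta$, we have $z'(1)=-(1-t)c_1<0$. The function
$$\Delta(y)=\int\frac{\theta w}{1-yw}-\frac{c_1}y$$
is strictly increasing and vanishes at $1$. Fix $y>1$ so close to $1$ that $z'(y)<0$. Write $z=z(y)$ and $\Delta=\Delta(y)>0$. Fix $z_0<z$ such that $\|\tilde S\|_{\rm op}\le z_0$ with probability tending to one. On this event the block $S_{22}$ also has norm at most $z_0$.

The Schur complement of $S_{22}-z$ in $S-z$ equals $n^{-1}X^{(1)}MX^{(1)\top}-z$, where
$$M=W+n^{-1}WX^{(2)\top}(z-S_{22})^{-1}X^{(2)}W=\Big(W^{-1}-\frac{X^{(2)\top}X^{(2)}}{nz}\Big)^{-1}.$$
Define $\tilde M$ in the same way from $Z$. Both matrices have norm at most $C$, and their difference has rank at most $r$.

Work in the real Fourier basis. Let $Z_k$ be the $k$th column of $Z$ and let $\tilde S^{(k)}$ be $\tilde S$ with that column removed. The Sherman–Morrison formula gives
$$\tilde M_{kk}=\frac{w_k}{1-w_ky_k},\qquad y_k=n^{-1}Z_k^\top(z-\tilde S^{(k)})^{-1}Z_k .$$
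By Hanson–Wright and a rank one comparison of traces, $\max_k|y_k-y|\to0$ in probability. The Toeplitz matrix $\Gamma$ with symbol $1+\theta$ differs from the corresponding circulant by a matrix of bounded rank and norm. Therefore
$$n^{-1}\operatorname{tr}(\Gamma M)=\int\frac{(1+\theta)w}{1-yw}+O(\varepsilon)+o_P(1)=z+\Delta+O(\varepsilon)+o_P(1).$$

For a unit vector $v\in\mathbb R^r$, the covariance of $X^{(1)\top}v$ is within $6\sigma\ell$ of $\Gamma$ in operator norm. Condition on $Z$ and apply Hanson–Wright on a $1/4$-net of the sphere with at most $9^r$ points. With probability tending to one,
$$\big\|n^{-1}X^{(1)}MX^{(1)\top}-(z+\Delta)\mathrm{Id}_r\big\|_{\rm op}\le C(\sqrt\varepsilon+\sigma\ell).$$
For small $\varepsilon$ this is less than $\Delta$. The Schur complement is then positive definite, so $S$ has exactly $r$ eigenvalues above $z$.

Let the columns of $U$ be an orthonormal basis of the top $r$-dimensional eigenspace of $S$. With probability tending to one, $\|S\|_{\rm op}\le C$. Every unit vector $(v_1,v_2)$ in the range of $U$ then satisfies $\sqrt z\le\sqrt C\,|v_1|+\sqrt{z_0}$. Consequently
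$$R=U^\top\begin{pmatrix}\mathrm{Id}_r\\0\end{pmatrix}\quad\text{has all its singular values in }[\varrho,1], \tag{A.10}$$
where $\varrho>0$ does not depend on $a$, $\ell$ or $\varepsilon$.

**Step 3: estimation when $G$ is known.** Let $\tilde C_h$ be the unbiased sample autocovariances of the last $\lfloor\beta T\rfloor$ observations. For large $T$ they are independent of $U$. For a real $r\times r$ matrix $Q$ with $\|Q\|_{\rm op}\le1$, put
$$\Psi(Q)=\sum_{h\in\mathcal H}\langle\tilde C_h,UQG_hQ^\top U^\top\rangle_F .$$
Given $U$, its mean is $\sigma\Phi(Q)$, where
$$\Phi(Q)=\sum_{h\in\mathcal H}\langle RG_hR^\top,QG_hQ^\top\rangle_F .$$
Under (A.10) we have $\Phi(R)\ge\varrho^4\ell r$. Also $|\Phi(Q)-\Phi(R)|\le2\ell r\|Q-R\|_{\rm op}$.

Put $\eta=\varrho^4/8$. Let $\hat Q$ maximize $\Psi$ over an $\eta$-net of the operator norm unit ball with at most $(3/\eta)^{r^2}$ points. Each $\Psi(Q)$ is a quadratic form whose matrix has squared Frobenius norm at most $C\ell r/T$ and operator norm at most $C\ell/T$. Hence
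$$\mathrm P\big(|\Psi(Q)-\sigma\Phi(Q)|>\eta\sigma\ell r\ \big|\ U\big)\le2\exp\Big(-C^{-1}r^2\min\big(\eta^2a\ell,\ \eta\sqrt{a/\varepsilon}\big)\Big).$$
For $\ell$ large and $\varepsilon$ small, a union bound over the net applies. With probability tending to one,
$$\Phi(\hat Q)\ge(\varrho^4-4\eta)\ell r=\varrho^4\ell r/2 .$$
Put $\check C_h=\tfrac12\sigma\varrho^4\,U\hat QG_h\hat Q^\top U^\top$. The total squared error of these estimators never exceeds $4\sigma^2\ell r$. Expanding the square gives
$$\sum_{h\in\mathcal H}\mathrm E_{f_G}\|\check C_h-C_h\|_F^2\le(1-\varrho^8/4+o(1))\,\sigma^2\ell r. \tag{A.11}$$
The construction uses $G$ but not the position of the subspace, and the argument is valid for any choice of the basis $U$. So (A.11) holds uniformly over the rotations of $f_G$. After Haar averaging as in (1), we may take the $\check C_h$ to be equivariant.

**Step 4: comparison.** Let $\delta$ be any estimator of $f$. The class is rotation invariant, and $\mathcal R^*$ is constant on orbits. By (1), we may therefore assume that $\delta$ is clipped and equivariant.

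Replace its Fourier coefficients $\delta_h$ and $\delta_{-h}=\delta_h^*$, for $h\in\mathcal H$, by $\check C_h$ and $\check C_h^\top$. The result is equivariant, so its risk at $f_G$ is at least $\mathcal R^*$. By Parseval's identity,
$$\int\big[\mathcal R(\delta(\omega);f_G,\omega)-\mathcal R^*(f_G,\omega)\big]\ge\frac2p\sum_{h\in\mathcal H}\big(\mathrm E\|\delta_h-C_h\|_F^2-\mathrm E\|\check C_h-C_h\|_F^2\big).$$
By (A.9) and (A.11), the average of the right side over good $G$ is at least
$$2a\varepsilon^2\ell\,(\varrho^8/4-C\sqrt a)-o(1).$$
Choose $a$ with $C\sqrt a<\varrho^8/4$, and then $\ell$ and $\varepsilon$ as required above. □

### A.6. Proof of Theorem 4

Write $a(\omega)=\eta(\cos\omega,\cos4\omega)$, $e=a(\omega_0)$ and $f_0=f(\omega_0)$. The two cosines never vanish together, so $e\ne0$. For the averaged periodogram we may assume that $m_T/T$ converges.

The series is a moving average of order four. Making its innovations periodic changes only four observations, and changes each smoothed periodogram by a matrix of bounded rank. For bounded windows we may therefore compute limiting moments in the periodic model with $n=T$.

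**Case 1: $m_T/T\to0$.** The estimator $\delta_T$ is scalar on a subspace of codimension $o(p)$. Its loss is thus at least $\|f_0-\mathrm{Id}\|^2-o(1)$.

For $b=e\cdot a$ we have $\mathrm E\langle f_0-\mathrm{Id},S(b)\rangle\to\int(e\cdot a)^2>0$. So for a small fixed $t>0$, the equivariant estimator $\mathrm{Id}+tS(b)$ improves on this loss by a fixed amount.

**Case 2: all other windows.** The weights of $S_T$ are bounded and have a nonzero limit $b$. For real trigonometric polynomials $b_1,b_2$ consider the commutator
$$Y=[S_T,\,S(b_1)S(b_2)] .$$
Since $\delta_T$ commutes with $S_T$, we have $\langle\delta_T,Y\rangle=0$. The best of the equivariant estimators $\delta_T+tY$, $t\in\mathbb C$, therefore improves on $\delta_T$ by $|\mathrm E\tau(f_0Y)|^2/\mathrm E\|Y\|^2$. The denominator is bounded. It remains to find $b_1,b_2$ for which the numerator has a nonzero limit.

Apply the pairing rule of Appendix B. All values of $f$ commute, so the terms cancel except those in which the frequency of $S_T$ is matched with exactly one of the other two. This gives
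$$\mathrm E\tau(f_0Y)\to c\iint b_1(\omega)b_2(\omega')\big[b(\omega)u(\omega,\omega')-b(\omega')u(\omega',\omega)\big],$$
where, with limiting traces,
$$u(\omega,\omega')=\tau(f_0f(\omega)f(\omega'))-\tau(f(\omega)f(\omega'))\,\tau(f_0f(\omega)).$$
For the spectrum (3), $u(\omega,\omega')=v(\omega)\cdot a(\omega')$ with $v=e-(e\cdot a)a$.

Suppose that all these limits vanish. Then $b(\omega)v(\omega)\cdot a(\omega')=b(\omega')v(\omega')\cdot a(\omega)$ almost everywhere. Multiplying by $a(\omega')$ and integrating over $\omega'$ gives $bv=Ma$ for a constant $2\times2$ matrix $M$. Hence the polynomial
$$\det(e,Ma)-(e\cdot a)\det(a,Ma),$$
of degree at most three in $a$, vanishes on the curve $a(\omega)$.

The functions $(\cos\omega)^i(\cos4\omega)^j$ with $i+j\le3$ have distinct degrees in $\cos\omega$, so the polynomial is zero. Its cubic part forces $M$ to be scalar, and its linear part then forces $M=0$. Since $|a|<1$, the vector $v$ never vanishes. So $b=0$ almost everywhere, a contradiction. □

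## Appendix B. Properties of Fourier transforms under Kolmogorov asymptotics

We work in the periodic model of A.1 and first recall the standard genus expansion; see [MS17].

**The pairing rule.** Consider a product of $r$ normalized traces, each containing at least one factor $I_k$, with $m$ such factors in total. Between them stand deterministic matrices of bounded operator norm, which may depend on all the frequencies. Average over the $m$ frequencies.

Wick's formula writes the expectation as a sum over pairings of the $2m$ Gaussian vectors. View each trace as a polygon whose sides are these vectors. A pairing glues the polygons into a closed surface with $r$ faces and $m$ edges. Each vertex contributes either a trace of bounded matrices or a free frequency, and so a factor $O(p)$.

The pairing therefore contributes $O(p^{\chi-2r})$, where $\chi$ is the Euler characteristic. This is $O(1/p)$ unless each polygon closes into its own sphere. In that case the pairing stays within each trace, is noncrossing, and joins vectors $d$ to vectors $d^*$. Wick ordering deletes the pairings that have a pair inside the colons.

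Call a word *simple* if its coefficients are constant apart from a scalar factor $\prod_jb_j(\omega_j)$. The operator $M_b$ preserves finite sums of simple words.

**Lemma 3.** *(i) For finite sums of words, $\mathrm E\langle\mathcal W_T(x),\mathcal W_T(y)\rangle\to\langle x,y\rangle$.*

*(ii) For continuous $b_1,\dots,b_j$,*
$$\mathrm E\|S(b_1)\cdots S(b_j)-\mathcal W_T(M_{b_j}\cdots M_{b_1}1)\|^2\to0 .$$

*Proof.* (i) Every vector of one word must be paired with a vector of the other. So the degrees agree, and only the nested pairing is noncrossing. Its value is $(p/n)^m$ times a Riemann sum for the integral in (A.2).

(ii) Let $x$ be simple. Consider the expected inner product of $\mathcal W_T(x)S(b)$ with itself or with some $\mathcal W_T(y)$. Write $d_kd_k^*$ for the last periodogram in $x$, if there is one, and $d_ld_l^*$ for the one in $S(b)$. No pair lies inside $x$. A noncrossing pairing thus has four possible sets of pairs inside $\mathcal W_T(x)S(b)$. They are listed below, with what remains after they are contracted using $\mathrm E\,d_k^*ad_l=\mathbf 1_{k=l}\,p\,\tau(f_ka)$.

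| Internal pairs | Remaining word |
|---|---|
| none | $\int b\,x\,\xi_\omega$ |
| $(d_l,d_l^*)$ | $\int b\,x\,f(\omega)$ |
| $(d_k^*,d_l)$ | $\int b\,(D_\omega x)\,\xi_\omega$ |
| $(d_k^*,d_l)$ and $(d_k,d_l^*)$ | $\int b\,(D_\omega x)\,f(\omega)$ |

The four words add up to $M_bx$. Hence the mean squares of $\mathcal W_T(x)S(b)$ and of $\mathcal W_T(M_bx)$, and their expected inner product, all converge to $\|M_bx\|^2$. Their difference tends to zero in mean square.

The difference is a Gaussian polynomial of fixed degree, so by hypercontractivity it tends to zero in every $L^r$. Since $\|S(b)\|_{\rm op}$ has bounded moments, induction proves (ii). □

**Lemma 4.** *Let $\Delta_T$ be equivariant functions of the periodic series, each of polynomial growth, with $\sup_T\mathrm E\|\Delta_T\|^2<\infty$. Then $\mathrm E\langle\mathcal W_T(z),\Delta_T\rangle\to0$ for every relation $z$.*

*Proof.* Let $\varphi_f$ be the density of the periodic series and put $Y=-\nabla\log\varphi_f$. The Fourier transforms of $Y$ are $y_k=f_k^{-1}d_k$. For coefficients $a=(a_0,\dots,a_m)$ put
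$$Q_a(Y)=n^{-m}\sum_{k_1,\dots,k_m}a_0\,y_{k_1}y_{k_1}^*\,a_1\cdots y_{k_m}y_{k_m}^*\,a_m .$$
Then $:\!Q_a(Y)\!:$ represents the word $\int a_0s_{\omega_1}\cdots s_{\omega_m}a_m$. Rodrigues' formula for Hermite polynomials gives $:\!Q_a(Y)\!:\varphi_f=Q_a(\nabla)\varphi_f$.

By equivariance, $\int\langle Q_a(\nabla)\varphi_f,\Delta_T\rangle\,dX$ is unchanged when $f$ and all the $a_i$ are conjugated by $e^{t\Omega}$, where $\Omega$ is real and antisymmetric. Differentiate at $t=0$. The derivative of a Gaussian density in the covariance direction $\dot\Sigma$ is $\frac12\nabla^\top\dot\Sigma\nabla\varphi_f$. We obtain the exact identity
$$\mathrm E\Big\langle\sum_{i=0}^m:\!Q_{a^{(i)}}(Y)\!:+\tfrac12:\!Q_a(Y)\operatorname{tr}(\Omega\Xi)\!:,\ \Delta_T\Big\rangle=0. \tag{B.1}$$
Here $a^{(i)}$ is $a$ with $a_i$ replaced by $[\Omega,a_i]$, and $\Xi=\sum_k[f_k,y_ky_k^*]$. Since $f_k^\top=f_{-k}$ and $(y_ky_k^*)^\top=y_{-k}y_{-k}^*$, we have $\Xi^\top=-\Xi$.

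Let $E_{\alpha\beta}$ be the matrix units. Given the relation (A.6), take $a_j=uE_{\beta\alpha}v$ and $\Omega=E_{\alpha\beta}-E_{\beta\alpha}$ in (B.1). Sum over $\alpha,\beta$ and divide by $p$. We use
$$\sum_{\alpha,\beta}E_{\beta\alpha}AE_{\alpha\beta}=\operatorname{tr}(A)\mathrm{Id},\qquad\sum_{\alpha,\beta}E_{\beta\alpha}AE_{\beta\alpha}=A^\top,\qquad\tfrac12\sum_{\alpha,\beta}E_{\beta\alpha}\operatorname{tr}(\Omega\Xi)=\Xi .$$
The term $i=j$ puts
$$\tau(u)v-u\tau(v)+p^{-1}(uv^\top-u^\top v)$$
in position $j$. The last term of (B.1) puts $p^{-1}u\Xi v$ there. As $n/p\to1/c$, together they equal $\mathcal W_T(z)$ up to an error that vanishes in mean square.

For $i\ne j$, the part $A$ of the word between the two matrix units contains at least one factor $y_ky_k^*$. The resulting terms are of two kinds.

- Terms containing $A^\top$ equal $p^{-1}$ times a Wick ordered word with bounded coefficients. They vanish in mean square.
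- The others are frequency averages of expressions $:\!\tau(A)A'\!:$. In the expansion of their mean square, no pair lies inside $\tau(A)$, so that polygon cannot close into its own sphere. By the pairing rule, the mean square is $O(1/p)$.

The Cauchy–Schwarz inequality completes the proof. □

## References

[BBP05] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[BDP26] T. Bodnar, A. Derumigny and N. Parolya. Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

[BS98] Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.

[BVR26] J. W. Baron, P. Valigi and T. Rogers. Optimal complex eigenvalue shrinkage for cleaning asymmetric covariance matrices and time-series data. arXiv:2612.27209.

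[BvS07] H. Böhm and R. von Sachs. Shrinkage estimation in the frequency domain of multivariate time series. Discussion Paper 0706, Institut de Statistique, Université catholique de Louvain, 2007.

[BvS08] H. Böhm and R. von Sachs. Structural shrinkage of nonparametric spectral estimators for multivariate time series. arXiv:0804.4738.

[CGM09] B. Collins, A. Guionnet and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222, 2009.

[Dei24] B. Deitmar. Marchenko–Pastur laws for Daniell smoothed periodograms. arXiv:2408.14618.

[FvS14] M. Fiecas and R. von Sachs. Data-driven shrinkage of the spectral density matrix of a high-dimensional time series. *Electron. J. Stat.* 8, 2014.

[HYFB18] D. Hong, F. Yang, J. A. Fessler and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.

[Lam16] C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44, 2016.

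[LP11] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.

[LW04] O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88, 2004.

[LW12] O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* 40, 2012.

[MS17] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices.* Springer, 2017.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[SC95] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[Sem24] G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.

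[Shl99] D. Shlyakhtenko. A-valued semicircular systems. *J. Funct. Anal.* 166, 1999.

[SLKB18] Y. Sun, Y. Li, A. Kuceyeski and S. Basu. Large spectral density matrix estimation by thresholding. arXiv:1812.00532.

[Ste75] C. Stein. Estimation of a covariance matrix. Rietz Lecture, 1975.

[Voi99] D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory VI: Liberation and mutual free information. *Adv. Math.* 146, 1999.

[WSL14] A. T. Walden and D. Schneider-Luftman. Random matrix derived shrinkage of spectral precision matrices. arXiv:1411.7334.

[XJ26] R. Xie and I. M. Johnstone. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

[YXWB26] D. Yekutieli, D. Xiang, J. Wallin and M. Bogdan. Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
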